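# Explaining Neural Additive Models with a Single Worst-Case Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient explanation is a set of features whose values alone determine a prediction. Finding a smallest one is intractable for general neural networks. For Neural Additive Models (NAMs), Bassan et al. (2026) showed that logarithmically many verification queries suffice after a parallel sorting stage. They also placed the cost of computing the optimal size between a logarithmic and a linear number of NP queries. We give short, self-contained proofs of both theorems. The starting point is that in a NAM *one* perturbed input is the worst case for *all* feature sets. This yields a three-step cycle of implications that replaces both the exchange argument behind their algorithm and the linear-programming argument behind their NP-oracle bound. It also lowers that bound from linear to logarithmic, which matches the hardness result.

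## 1 Introduction

Attribution methods such as LIME (Ribeiro et al., 2016) and SHAP (Lundberg & Lee, 2017) score the features of an input, but do not certify that the top-scoring features determine the prediction. A *sufficient explanation* carries this guarantee, and a neural network verifier can check it (Ignatiev et al., 2019). Small explanations are easier to inspect, so one would like a *cardinally-minimal* one. For general networks the associated decision problem is $\Sigma_2^P$-hard (Barceló et al., 2020).

The situation is better for NAMs (Agarwal et al., 2021), whose score is a sum of univariate networks. The main theorem of Bassan et al. (2026, Thm. 1) obtains a cardinally-minimal explanation by sorting the $n$ features with parallel queries to the components and then making $O(\log n)$ queries to the full model. Their Thm. 2 adds three worst-case statements in the encoding size $m$: the optimal size is computable with $O(m)$ NP queries, computing it is $\mathrm{OptP}[O(\log m)]$-hard, and their algorithm stops after $O(m)$ queries.

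**Our contributions.** The general problem is hard because it asks for *some* set that withstands *every* perturbation. *What becomes of this alternation in a NAM?* The two quantifiers can be exchanged, since all sets share a worst perturbation (Prop. 1). We use this to reprove both theorems with explicit constants. The number of NP queries drops to $\lceil\log_2(n+1)\rceil$, and the decision problem turns out to be coNP-complete.

**Our proof vs. the original proof.** The only outside result our proofs invoke is the Cook–Levin theorem.

| Claim | Original argument | Argument here |
|---|---|---|
| The output is optimal | An exchange property for each class, repeated exchanges, two monotonicity lemmas and an auxiliary greedy algorithm | One cycle of implications |
| NP-oracle upper bound | Activation patterns, linear programs and Krentel's theorem on OptP | The same cycle, with an input as certificate |
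| $O(m)$ verifier queries | Precision bounds for linear programs and for interval propagation | Expanding one product |
| Hardness | MaxSAT, a penalty forcing Boolean values, a binary decoder, quadratically many copies and rounding | One formula per feature |

We work with box-shaped perturbation regions, as the original proofs do. We also correct the index updates in the printed binary search and add a rule for ties. Appendix C shows that the original statements need these three adjustments.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. For $\mathcal S\subseteq[n]$, the vector $(\mathbf x_{\mathcal S};\mathbf z_{\bar{\mathcal S}})$ agrees with $\mathbf x$ on $\mathcal S$ and with $\mathbf z$ elsewhere. We fix an input $\mathbf x\in\mathbb R^n$ and a radius $\epsilon>0$, and put $I_i=[x_i-\epsilon,x_i+\epsilon]$ and $B=I_1\times\dots\times I_n$.

### 2.2 Neural Network Verification

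A *verification query* asks whether the output of a network satisfies a given inequality throughout a given box. The verifier answers exactly.

### 2.3 Neural Additive Models (NAMs)

A NAM has an intercept $\beta_0$ and continuous univariate networks $f_1,\dots,f_n$. Its score is
$$g(\mathbf z)=\beta_0+\sum_{i=1}^n f_i(z_i),$$
and it predicts $f(\mathbf z)=1$ if $g(\mathbf z)\ge0$ and $f(\mathbf z)=0$ otherwise.

We assume $f(\mathbf x)=1$. If $f(\mathbf x)=0$, negate $\beta_0$ and every $f_i$. Keeping the class then means $g>0$, so every comparison "$\le g(\mathbf x)$" below becomes "$<g(\mathbf x)$", and its negation changes accordingly. The proofs are otherwise identical.

In a *ReLU instance*, each $f_i$ is a feedforward ReLU network with an affine output, and all numbers are fractions written in binary. Let $m_i$ be the total bit length of the weights and biases of $f_i$ and the endpoints of $I_i$. (The original analysis also counts the precision of $I_i$; see its Appendix D.1.) The *size* $m$ is $\sum_i m_i$ plus the bit length of $\beta_0$.

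## 3 Sufficient Explanations for Neural Networks

**Definition 1 (Sufficient explanation).** A set $\mathcal S\subseteq[n]$ is *sufficient* if $f(\mathbf x_{\mathcal S};\mathbf z_{\bar{\mathcal S}})=f(\mathbf x)$ for all $\mathbf z\in B$.

Testing this takes one query to $f$. The set $[n]$ is sufficient. So is any superset of a sufficient set, because fixing more features only removes inputs from consideration.

**Definition 2 (Minimal explanations).** Let $k^*$ be the least size of a sufficient set. A sufficient set is *cardinally-minimal* if it has size $k^*$, and *subset-minimal* if none of its proper subsets is sufficient.

There are two standard baselines. Exhaustive search finds a cardinally-minimal explanation with one query per subset, or $2^n$ in all. Trying to delete each feature in turn takes $n$ queries, but guarantees only subset-minimality.

## 4 Cardinally-Minimal Explanations for NAMs

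We analyze the two stages of Bassan et al. (2026) in turn. Complete proofs are in Appendix B.

### 4.1 Stage 1: Sorting the Features by Importance

Moving feature $i$ from $x_i$ to $z_i$ lowers the score by $\delta_i(\mathbf z)=f_i(x_i)-f_i(z_i)$. By additivity,
$$\mathcal S\text{ is sufficient}\iff\sum_{i\notin\mathcal S}\delta_i(\mathbf z)\le g(\mathbf x)\quad\text{for all }\mathbf z\in B.\tag{1}$$

Let $z_i^*$ minimize $f_i$ on $I_i$, and put $\mu_i=f_i(z_i^*)$. The point $\mathbf z^*\in B$ maximizes every $\delta_i$ at once. We call $d_i=\delta_i(\mathbf z^*)$ the *importance* of feature $i$. Finally, let
$$L_k(\mathbf z)=\min_{|\mathcal S|=k}\ \sum_{i\notin\mathcal S}\delta_i(\mathbf z),$$
which is the sum of the $n-k$ smallest of the numbers $\delta_i(\mathbf z)$.

**Proposition 1.** *List the features by non-increasing importance, and let $\mathcal S_k$ consist of the first $k$. For $0\le k\le n$, the following are equivalent:*

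- *(a) $k\ge k^*$;*
- *(b) $L_k(\mathbf z)\le g(\mathbf x)$ for all $\mathbf z\in B$;*
- *(c) $\mathcal S_k$ is sufficient.*

Condition (b) is condition (a) with the quantifiers exchanged: the $k$ features may now be chosen after seeing the perturbation.

Stage 1 computes such a list. It maintains bounds $l_i\le\mu_i\le u_i$, and hence an interval
$$J_i=[\Delta u_i,\Delta l_i]=[f_i(x_i)-u_i,\ f_i(x_i)-l_i]$$
containing $d_i$. Two intervals are *separated* if the right endpoint of one is at most the left endpoint of the other.

> **Algorithm 1: Parallel sorting** (Bassan et al., 2026, Alg. 2)
>
> 1. Obtain bounds $\alpha_i\le f_i\le\beta_i$ on each $I_i$. Set $[l_i,u_i]\gets[\alpha_i,\beta_i]$ and mark every feature active.
> 2. While some feature is active, perform a *round*:
>    - For each active $i$ with $l_i<u_i$, in parallel, put $c_i=(l_i+u_i)/2$ and ask whether $f_i\ge c_i$ on $I_i$. If so, set $l_i\gets c_i$. Otherwise set $u_i\gets c_i$.
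>    - Deactivate each $i$ for which $J_i$ is separated from all other intervals.
> 3. Return the features by non-increasing midpoint of $J_i$.

**Complexity.** Let $n\ge2$, and number the final intervals from left to right. The precision parameter of the original theorem is
$$\xi_i=\min\{|\Delta l_{i+1}-\Delta u_i|,\ |\Delta l_i-\Delta u_{i-1}|\},$$
where terms with an index outside $[n]$ are omitted. Thus $\xi_i$ is the length of the shortest interval containing $J_i$ and one of its neighbors. Put
$$R=\max\Big\{1,\ 2+\log_2\max_{i\in[n]}\frac{\beta_i-\alpha_i}{\xi_i}\Big\},$$
with $R=\infty$ if some $\xi_i$ is zero.

**Proposition 2.** *Alg. 1 halts if the importances are distinct. Whenever it halts, it has performed at most $R$ rounds, and it lists the features by non-increasing importance.*

One could instead read $\xi_i$ as the gap between neighboring intervals, or between neighboring importances. Neither gap exceeds the $\xi_i$ above, so the bound covers those readings too.

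**The edge case of ties.** On ReLU instances we clip the initial bounds to $[-2^{m_i},2^{m_i}]$ and apply the following *tie rule* after each query: if $u_i-l_i<16^{-m_i}$, set both $l_i$ and $u_i$ to the fraction of least denominator in $[l_i,u_i]$. The rule needs no queries.

**Proposition 3.** *On a ReLU instance, Alg. 1 with the tie rule always halts, satisfies Prop. 2, and makes at most $5m_i+2$ queries to each $f_i$.*

### 4.2 Stage 2: Selecting a Prefix

By Prop. 1, testing whether $\mathcal S_k$ is sufficient is the same as testing whether $k\ge k^*$. Stage 2 is therefore a binary search for $k^*$.

> **Algorithm 2: Prefix search** (after Bassan et al., 2026, Alg. 4)
>
> 1. Take the list returned by Alg. 1, and set $l\gets0$ and $u\gets n$.
> 2. While $l<u$, put $k=\lfloor(l+u)/2\rfloor$. If $\mathcal S_k$ is sufficient, set $u\gets k$. Otherwise set $l\gets k+1$.
> 3. Return $\mathcal S_l$.

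**Overall complexity results.** Combining the stages gives the main theorem.

**Theorem 1.** *Run Alg. 1 on $\rho\le n$ processors, followed by Alg. 2. The run halts if the importances are distinct, and with the tie rule it halts on every ReLU instance. Whenever it halts (the only case in which the $\xi_i$ are defined), it returns a cardinally-minimal sufficient explanation. Each processor makes at most*
$$\Big\lceil\frac n\rho\Big\rceil R=O\Big(\frac n\rho\,\log\max_{i\in[n]}\frac{\beta_i-\alpha_i}{\xi_i}\Big)$$
*queries to the components, and at most $\lceil\log_2(n+1)\rceil$ queries are made to $f$.*

As usual, the logarithm inside $O(\cdot)$ is taken to be at least $1$. The second theorem does not involve the $\xi_i$.

**Theorem 2.** *The following hold for ReLU instances of size $m$.*

1. *The number $k^*$ is computable in polynomial time with $\lceil\log_2(n+1)\rceil=O(\log m)$ queries to an NP oracle.*
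2. *Computing $k^*$ is $\mathrm{OptP}[O(\log m)]$-hard under metric reductions.*
3. *Alg. 1 with the tie rule, followed by Alg. 2, makes at most $8m$ verification queries, summed over all processors.*

*Moreover, given $k$, deciding whether $k^*\le k$ is coNP-complete.*

As in the original paper, part 2 is the formal meaning of the claim that logarithmically many NP queries are necessary.

## 5 Related Work

**Explaining additive models.** Both algorithms are due to Bassan et al. (2026), as are both theorems, apart from the sharper bounds and coNP-completeness. The principle that the most important features form an optimal explanation is older. Marques-Silva et al. (2020) prove it for linear classifiers by an inductive exchange argument, and Barceló et al. (2020) prove it for perceptrons. Bassan et al. (2025) apply it to generalized additive models, and show that the decision problem for NAMs is coNP-hard and in $\Delta_2^P$. Refaeli et al. (2026) extend the sum-of-worst-losses criterion to models with feature interactions, using mixed-integer programs and linearly many refinement rounds. The equivalence of (a) and (c) in Prop. 1 is thus known. Our addition is the route through (b), which proves that equivalence without exchanges and supplies an NP certificate at the same time.

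**Verification and complexity.** Encodings of clauses by ReLU units go back to Katz et al. (2017) and Sälzer & Lange (2021). Hardness for networks with a single input is also known (Bassan et al., 2025; 2026; Bournez et al., 2026). Our reduction uses the iterated tent map familiar from Telgarsky (2016); see Feischl et al. (2025) for related encodings of SAT. We claim no novelty for this gadget. The class OptP and metric reductions come from Krentel (1988). The tie rule is the classical way of identifying a fraction by bisection (see Kwek & Mehlhorn, 2003).

## 6 Limitations

We count queries to an exact verifier and do not bound their running time. Like the original theorems, ours are stated for binary classification. They apply equally to one-sided regression bounds and to comparisons between two class logits, since both are threshold conditions on an additive score. Comparing one class with all others at once is not of this form, and we make no claim about it.

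## 7 Conclusion

In a NAM, all candidate explanations share a worst-case input. This fact shows both that binary search over the sorted features returns an optimal explanation and that a single input can refute every explanation of a given size. It gives short proofs of the known guarantees and closes the gap between the upper and lower bounds on NP queries.

## References

- R. Agarwal, L. Melnick, N. Frosst, X. Zhang, B. Lengerich, R. Caruana, and G. Hinton. Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*, 2021.
- P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
- S. Bassan, M. Moshkovitz, and G. Katz. Additive models explained: A computational complexity approach. *NeurIPS*, 2025. arXiv:2510.21292.
- S. Bassan, Y. Y. Elboher, T. Ladner, V. Şahin, J. Křetínský, M. Althoff, and G. Katz. Provably explaining neural additive models. *ICLR*, 2026. arXiv:2602.17530.
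- O. Bournez, J. Cohen, L. Cohen, and A. Wurm. Fractal gadgets for neural networks: The complexity of the narrow regime. arXiv:2610.06092, 2026.
- S. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.
- M. Feischl, B. Grässle, and F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751, 2025.
- A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. *AAAI*, 2019.
- G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3), 1988.
- S. Kwek and K. Mehlhorn. Optimal search for rationals. *Information Processing Letters*, 86(1), 2003.
- S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
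- J. Marques-Silva, T. Gerspacher, M. Cooper, A. Ignatiev, and N. Narodytska. Explaining naive Bayes and other linear classifiers with polynomial time and delay. *NeurIPS*, 2020.
- I. Refaeli, Y. Y. Elboher, G. Katz, and S. Bassan. Do feature interactions break explainability? Provable explanations for any-order neural additive models. *NeurIPS*, 2026. arXiv:2611.11224.
- M. T. Ribeiro, S. Singh, and C. Guestrin. "Why should I trust you?": Explaining the predictions of any classifier. *KDD*, 2016.
- M. Sälzer and M. Lange. Reachability is NP-complete even for the simplest neural networks. *Reachability Problems*, 2021.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

# Appendix

Appendix A fixes the complexity-theoretic terms, Appendix B gives the proofs, and Appendix C explains the three adjustments to the original statements.

## A Formalizations

A function $F$ on strings $w$ of length $N$ is in $\mathrm{OptP}[O(\log N)]$ if it is the maximum, or the minimum, of the outputs on the accepting paths of a nondeterministic polynomial-time machine. Here the outputs are nonnegative integers with $O(\log N)$ bits.

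A *metric reduction* from $F$ to $G$ is a pair of polynomial-time maps $T_1,T_2$ with $F(w)=T_2(w,G(T_1(w)))$.

The *Cook–Levin theorem* (Cook, 1971) states that, for every language in NP, a string can be mapped in polynomial time to a CNF formula that is satisfiable exactly when the string is in the language.

## B Proofs

### B.1 Proof of Proposition 1

*(a) ⇒ (b).* Enlarge a smallest sufficient set to a sufficient set $\mathcal S$ of size $k$. By (1), $L_k(\mathbf z)\le\sum_{i\notin\mathcal S}\delta_i(\mathbf z)\le g(\mathbf x)$ for all $\mathbf z\in B$.

*(b) ⇒ (c).* For all $\mathbf z\in B$,
$$\sum_{i\notin\mathcal S_k}\delta_i(\mathbf z)\le\sum_{i\notin\mathcal S_k}d_i=L_k(\mathbf z^*)\le g(\mathbf x),$$
so $\mathcal S_k$ is sufficient by (1).

*(c) ⇒ (a).* The set $\mathcal S_k$ has size $k$. ∎

### B.2 Proof of Proposition 2

Each $J_i$ always contains $d_i$ and only shrinks, so separated intervals stay separated. If the algorithm halts, all intervals are therefore pairwise separated, and sorting their midpoints sorts the $d_i$.

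Suppose round $r$ is not the last. After it, some $J_i$ and $J_j$ with $i\ne j$ are not separated. They therefore intersect, and both features were active in all $r$ rounds. Name them so that $\beta_i-\alpha_i\ge\beta_j-\alpha_j$. Their union at this moment is an interval $U$ of length
$$|U|\le2^{1-r}(\beta_i-\alpha_i).$$
Since $d_i,d_j\in U$, this bounds $r$ when the importances are distinct.

If the algorithm halts, $U$ contains the final intervals of $i$ and $j$, and thus those of all features listed between them. One of these features (possibly $j$) is a neighbor of $i$. Hence $\xi_i\le|U|$, which gives $r+1\le R$. Taking $r$ to be the second-to-last round proves the bound. If there is only one round, the bound holds because $R\ge1$. ∎

### B.3 Proof of Proposition 3

**Lemma 1.** *In a ReLU instance, $|f_i|\le2^{m_i}$ on $I_i$. The minimizer $z_i^*$ can be chosen rational with denominator at most $2^{m_i}$, and $\mu_i$ is rational with denominator at most $4^{m_i}$.*

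*Proof.* Write the weights and biases of $f_i$ as $p_e/q_e$ with $q_e\ge1$, and put
$$D=\prod_e q_e,\qquad P=\prod_e(|p_e|+q_e).$$
Let $E$ be the largest absolute value of a numerator or denominator of an endpoint of $I_i$. Writing down $p/q$ takes at least $\log_2(|p|+q)$ bits, so $D\le P\le PE\le2^{m_i}$.

Cut $I_i$ wherever a first-layer pre-activation changes sign. Cut each resulting piece wherever a second-layer pre-activation changes sign, and so on. On a piece, each pre-activation of the next layer, and finally $f_i$ itself, is a sum over paths through active neurons. A path starts at the input $t$ or at a bias. It contributes the product of its parameters, multiplied by $t$ in the first case.

Different paths use different sets of parameters. After multiplication by $D$, their products are therefore different terms in the expansion of $\prod_e(p_e+q_e)$. So each of these functions has the form
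$$t\mapsto\frac{at+b}{D},\qquad a,b\in\mathbb Z,\quad|a|+|b|\le P.$$

In particular $|f_i|\le PE\le 2^{m_i}$ on $I_i$. The minimum of $f_i$ is attained at the end of a piece, which is an endpoint of $I_i$ or a root $-b/a$. Either has denominator at most $2^{m_i}$, so the value there has denominator at most $D\,2^{m_i}\le4^{m_i}$. ∎

We now prove the proposition. By the lemma, the clipped initial bounds are valid. Distinct fractions with denominators at most $4^{m_i}$ differ by at least $16^{-m_i}$, so the tie rule sets $l_i=u_i=\mu_i$. The intervals thus still contain the $d_i$, only shrink, and at least halve in each active round. These are the only properties used in B.2.

The initial width is at most $2^{m_i+1}$, so the rule applies after at most $5m_i+2$ queries to $f_i$, and $f_i$ is not queried again. Any two one-point intervals are separated, so the algorithm halts. ∎

### B.4 Proof of Theorem 1

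Props. 2 and 3 give the halting conditions, the correct order and the bound of $R$ rounds. A round has at most $n$ queries, or $\lceil n/\rho\rceil$ per processor.

By Prop. 1, Alg. 2 maintains $l\le k^*\le u$. Each query halves the number of candidates, rounding up. After at most $\lceil\log_2(n+1)\rceil$ queries it returns $\mathcal S_{k^*}$, which has size $k^*$ and is sufficient by Prop. 1. ∎

### B.5 Proof of Theorem 2

**Part 1.** By Prop. 1, $k<k^*$ holds exactly when some $\mathbf z\in B$ has $L_k(\mathbf z)>g(\mathbf x)$. If any point has this property, then $\mathbf z^*$ does, since it maximizes every $\delta_i$. By Lemma 1, $\mathbf z^*$ can be written with $O(m)$ bits. A proposed point is checked in polynomial time by evaluating the components and sorting. So "$k<k^*$" is an NP question, and binary search finds $k^*$ with $\lceil\log_2(n+1)\rceil$ such questions.

**Part 2.** Let $\phi$ be a CNF formula in the variables $X_1,\dots,X_v$. For $t\in[-1,1]$, put
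$$y_1=t,\qquad y_{j+1}=2|y_j|-1.$$
Give the literal $X_j$ the value $\mathrm{ReLU}(y_j)$ and the literal $\neg X_j$ the value $\mathrm{ReLU}(-y_j)$. The value of a clause is the sum of the values of its literals. Let $h_\phi(t)$ be the minimum of $|t|$ and all clause values.

Then $h_\phi\ge0$ and $h_\phi(0)=0$. A ReLU network for $h_\phi$ can be built in polynomial time, since $|a|$ and $a$ equal $\mathrm{ReLU}(a)\pm\mathrm{ReLU}(-a)$, and $\min(a,b)=a-\mathrm{ReLU}(a-b)$.

We claim that $h_\phi$ is positive somewhere on $[-1,1]$ exactly when $\phi$ is satisfiable. If $h_\phi(t)>0$, then making $X_j$ true exactly when $y_j>0$ satisfies every clause. Conversely, write a satisfying assignment as signs $s_j=\pm1$, with $+1$ for true, and run the recursion backwards:
$$y_{v+1}=0,\qquad y_j=s_j\,(1+y_{j+1})/2.$$
By induction, each $y_j$ with $j\le v$ lies in $(-1,1)$ and has sign $s_j$. These numbers obey the forward recursion, so $h_\phi(y_1)>0$.

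Given formulas $\phi_1,\dots,\phi_n$, take
$$f_i=-h_{\phi_i},\qquad\beta_0=0,\qquad\mathbf x=\mathbf 0,\qquad\epsilon=1.$$
Every component vanishes at $0$ and is nowhere positive. A set is therefore sufficient exactly when it contains every $i$ for which $f_i$ can be negative. By the claim, $k^*$ is the number of satisfiable formulas.

Now let $F\in\mathrm{OptP}[O(\log N)]$, and let $n$ be a polynomial in $|w|$ that bounds $F(w)$. If $F$ is a maximum, then "$F(w)\ge i$" is an NP statement. Let $\phi_i$ be its Cook–Levin formula, for $i\in[n]$. Then $F(w)=k^*$. If $F$ is a minimum, use the statements "$F(w)<i$" instead, which gives $F(w)=n-k^*$. Both are metric reductions.

**Part 3.** By Prop. 3 and Thm. 1, the total number of queries is at most
$$\sum_{i=1}^n(5m_i+2)+\lceil\log_2(n+1)\rceil\le5m+3n\le8m.$$

Finally, the proof of part 1 puts "$k^*\le k$" in coNP. The construction in part 2, with one formula and $k=0$, reduces unsatisfiability to it. ∎

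## C On the Original Statements

Nothing above depends on this appendix.

**The region must be a box.** The original definition of sufficiency allows any $\ell_p$ ball. The original proofs, however, minimize each coordinate independently, and the experiments use $\ell_\infty$. For $1\le p<\infty$, sorting by importance can return a suboptimal explanation.

To see this, take $n=4$, $\mathbf x=\mathbf 0$, $\epsilon=1$, $\beta_0=8$ and a rational $c\in[2^{-1/p},1)$. Let
$$f_i(t)=-(i+3)\min(2|t|,1)\quad(i=1,2),\qquad f_i(t)=-(i+3)\,\frac{\mathrm{ReLU}(t-c)}{1-c}\quad(i=3,4).$$
The importances are $4,5,6,7$. In the unit $\ell_p$ ball at most one coordinate exceeds $c$, so $\{1,2\}$ is sufficient. But $\mathcal S_2=\{3,4\}$ is not, because the ball contains $(\tfrac12,\tfrac12,0,0)$, whose score is $-1$. Every sufficient prefix thus has at least three features.

**The direction of the binary search.** As printed, the original Alg. 4 raises its lower index after a successful test. It loops forever if such a test occurs when the two indices differ by one. Our Alg. 2 is the search for the first sufficient prefix that the original proof describes.

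**Ties need a rule.** Two identical nonconstant components with the same input and initial bounds receive the same answers from the verifier. Under bisection alone, their intervals stay equal and of positive length, so they are never separated. The tie rule supplies the missing stopping step. When the importances are distinct, Thm. 1 holds without it, and its whole proof consists of B.1, B.2 and B.4.
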